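# Single criteria are nearly optimal for worst-case preference learning and segmentation, unless SAT has randomized subexponential algorithms

Claude

*Autonomous unpublished manuscript*

In *Preference Learning and Segmentation* (PLS), one looks for a few preference models that together explain a list of anonymous pairwise comparisons. When the data respect strict dominance and there are $n$ criteria, $K$ well-chosen single criteria explain a fraction $K/n$ of the list. We prove that no polynomial-time algorithm improves this guarantee by a factor $n^{\varepsilon}$ in the worst case, unless SAT has randomized subexponential-time algorithms. The result holds for binary criteria, under the promise that one additive model explains a fraction $1-o(1)$ of the comparisons and that $\lceil\log n\rceil$ additive models explain all of them. It also holds when the algorithm may return richer models: capacities of bounded order, and value functions or outranking relations computed by networks of monotone real operations whose size is any fixed polynomial in $n$.

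## 1. Introduction and motivation

Auriau, Belahcène, Malherbe and Mousseau [5] introduced PLS in order to learn additive value functions from comparisons whose authors are unknown. They proved that an exact segmentation is NP-hard to find. They then proposed a heuristic and scored it by the fraction of comparisons it explains. This raises the question of what an efficient method can guarantee when a good segmentation exists.

**Example 1 (A dominant segment):** A retailer knows that one additive model accounts for more than 99% of its records, and that a few further models account for the rest. It would accept many more segments than necessary, and a much lower fit, in exchange for a fast algorithm.

**Example 2 (A richer model):** An analyst facing the same records gives up additivity. She allows interacting criteria, a monotone neural network or an outranking rule with vetoes, hoping that a larger family is easier to fit.

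Both can fall back on a naive method, in which each segment follows one criterion and ignores the others. It secures a fraction $1/n$ of the data per segment. We show that this is essentially the best worst-case guarantee available to either of them, under the following hypothesis.

> **(H)** For some $\gamma>0$, SAT has no bounded-error randomized algorithm running in time $2^{O(N_0^{\gamma})}$ on inputs of length $N_0$.

Hypothesis (H) is stronger than $\mathrm P\ne\mathrm{NP}$ and weaker than the randomized Exponential Time Hypothesis. It implies, for instance, that no polynomial-time algorithm can always explain 1% of the data with $n^{0.99}$ additive models, even when a single one explains 99%. Yet $n$ single-criterion models explain everything.

Section 2 discusses earlier work, and Section 3 states the result. The proof has two parts. Section 4 builds a hard problem on hypergraphs, and Section 5 turns it into a learning set. Section 6 lists what remains open.

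## 2. Related Work and Previous Research

### 2.1. Multicriteria models and segmentation

The UTA method [22] fits one additive model by linear programming. Richer models that respect dominance include capacities of bounded order [17], outranking relations [28] and monotone networks [30]. For several additive models, exact fitting is NP-complete already with two decision-makers and binary criteria [5]. Two piecewise linear models can nevertheless be identified through chosen, noiseless indifference queries [6].

Additive PLS is a sign-constrained case of finding large feasible subsystems of linear inequalities [1], or partitions into such subsystems [2]. Encoding a graph by the statements $\{v\}\succ\{\text{neighbours of }v\}$ transfers the $n^{1-\varepsilon}$ hardness of independent set [21] to the fitting of one additive model. That encoding says nothing about nearly consistent data: if a fraction $1-\eta$ of its statements can be explained, approximating vertex cover explains $1-2\eta$.

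### 2.2. Hardness of learning

In binary classification, it is hard to find a halfspace with accuracy $1/2+\varepsilon$ when a halfspace, or even a conjunction, has accuracy $1-\varepsilon$ [18, 15]. Ghoshal and Saket [16] extend this to functions of a constant number of halfspaces. Cavalar, de Rezende, Gray and Santhanam [10] prove hardness of learning by monotone Boolean circuits from an exponential time hypothesis. Our result combines an additive target, hypotheses with arbitrary monotone real gates, and a fit that falls to the trivial level $1/n$, up to a factor $n^\varepsilon$.

### 2.3. Proof techniques

The closest precursor of Section 4 is Khot's quasi-random PCP [23], which also yields hardness under (H). In the form used by Hair and Sahai [19], a planted set of density $1/Q$ contains about a fraction $Q^{-(a-1)}$ of the hyperedges of arity $a$, against about $Q^{-a}$ in negative instances. We need the ratio of these exponents to be arbitrarily large, even against much denser sets. Related optimal gaps for bicliques were derived from the Small Set Expansion Hypothesis [25].

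Our construction borrows the following ideas:

- games based on low-degree tests [4, 13], and the expansion of subspace inclusion graphs [9];
- low-degree encodings of answers and the decoding of low-rank characters [12, 24];
- the reuse of free symbols across many queries [29];
- polynomial sharing of monomials that few parties lack [7, 11].

Section 5 uses randomized products [8] and Razborov's approximation method [27], which Pudlák extended to real gates [26].

## 3. The PLS problem with monotone models

### 3.1. Problem setting

There are $n$ binary criteria, and an alternative is the set of criteria that it satisfies. A *learning set* is a list of statements $A\succ B$, with repetitions allowed.

A *model* is a real function $\rho(A,B)$. It *explains* $A\succ B$ if $\rho(A,B)>\rho(B,A)$. As in the complexity analysis of [5], a tie does not count. A value function $v$ is the model $\rho(A,B)=v(A)$. It is *additive* if $v(A)=\sum_{i\in A}w_i$ with positive weights. The *ExplainedPairs* score of a list of models is the fraction of statements explained by at least one of them.

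A *monotone network of size $S$* is a sequence of $S$ nodes, the last being the output. Each node is a constant, an input, or $\varphi(f,f')$, where $f,f'$ are earlier nodes and $\varphi:\mathbb R^2\to\mathbb R$ is any function nondecreasing in both arguments. The inputs of a *value network* are the indicators $\mathbb 1[i\in A]$. A *comparison network* also has the inputs $-\mathbb 1[i\in B]$.

For an integer $C\ge2$, the class $\mathcal M_C$ consists of:

- the comparison networks of size at most $n^C$;
- the $C$-additive capacities, that is, the nondecreasing value functions with $v(\emptyset)=0$ that are polynomials of degree at most $C$ in the indicators.

Within the size bound, the first family includes additive and lexicographic models, monotone rule sets, and neural networks with nonnegative weights and nondecreasing activations. It also includes concordance rules with vetoes, which need not be transitive.

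### 3.2. Single-criterion resolution approach

No model of $\mathcal M_C$ explains a statement with $A\subseteq B$. We say that the data *respect strict dominance* if they contain no such statement.

**Proposition 3.1.** *For data that respect strict dominance and any $K\le n$, one can find in polynomial time $K$ additive models with score at least $K/n$.*

*Proof.* Assign each statement to a criterion in $A\setminus B$, and keep the $K$ criteria that receive the most statements. For each of them, take the model with weight $n$ on that criterion and weight $1$ elsewhere. It explains all statements assigned to the criterion. □

### 3.3. Problem difficulty

Logarithms are in base 2. Fix $\varepsilon>0$ and an integer $C\ge2$.

| | GAP SEGMENTATION$(\varepsilon,C)$ |
|---|---|
| Input: | a learning set on $n$ binary criteria, promised to be positive or negative |
| Positive: | there are $\lceil\log n\rceil$ additive models that together explain every statement, each explaining a fraction at least $1-(\log n)^{-C}$ |
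| Negative: | every model of $\mathcal M_C$ explains a fraction at most $n^{-1+\varepsilon}$ |
| Question: | is the input positive? |

**Theorem 3.2.** *For all $\varepsilon,\gamma>0$ and $C\ge2$, a randomized algorithm maps SAT instances of length $N_0$ to learning sets in time $2^{O(N_0^\gamma)}$. With probability $1-o(1)$, the output is a positive instance of* GAP SEGMENTATION$(\varepsilon,C)$ *if the input is satisfiable, and a negative instance otherwise. It has $n^{O(1)}$ statements.*

**Corollary 3.3.** *Assume (H). Consider a randomized polynomial-time algorithm whose output is always a list of models of $\mathcal M_C$ that can be evaluated in polynomial time. It cannot achieve, with probability $2/3$ on every positive instance, a score larger than $Kn^{-1+\varepsilon}$, where $K$ is the length of its list.*

*Proof.* No list achieves such a score on a negative instance. Running the algorithm on the output of Theorem 3.2 and computing the score would therefore decide SAT in time $2^{O(N_0^\gamma)}$, for every $\gamma>0$. □

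Positive instances respect strict dominance. Under (H), Proposition 3.1 is thus optimal up to a factor $n^\varepsilon$ for every number $K\le n$ of segments.

## 4. A gap problem on hypergraphs

By the PCP theorem [3], SAT reduces in polynomial time to 3-CNF formulas that are either satisfiable or *far from satisfiable*. The latter means that every assignment violates a fraction at least $\omega$ of the clauses, where $\omega>0$ is an absolute constant. Let $N\ge N_0$ be the size of the formula, assumed large, and let $Q=2^q$ lie in $[N,2N)$.

**Proposition 4.1.** *For all integers $d\ge2$ and $L\ge1$, there is an integer $s\ge1$ with the following property. The formula determines a vertex set $\Omega$, with $|\Omega|\ge Q^{Ls}$ and $\log|\Omega|\le N^{1/d}(\log N)^{O(1)}$, and a polynomial-time samplable random hyperedge $e\subseteq\Omega$, such that:*

*(a) if the formula is satisfiable, some $S\subseteq\Omega$ of density $1/Q$ has $\Pr[e\subseteq S]\ge Q^{-6s}$;*

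*(b) if it is far from satisfiable, every $U\subseteq\Omega$ of density at most $Q^{-1/2}$ has $\Pr[e\subseteq U]\le Q^{-Ls/3}$.*

A hyperedge will involve $T$ queries of a two-player game. These queries look independent to any set $U$. They are nevertheless so strongly related that a satisfying assignment needs only $5s$ coincidences, each of probability $1/Q$, to capture the whole hyperedge. Set
$$h=2L+1,\quad \Delta=h+2,\quad s=10d\Delta,\quad T=s+5Ls,\quad \zeta=Q^{-h-Ls}.$$
Implicit constants may depend on $d$ and $L$.

### 4.1. A two-player game

We use a field $\mathbb F$ of characteristic 2 with $\zeta^{-2}\le|\mathbb F|\le N^{O(1)}$, and an integer $k=O(\log N)$. Both are chosen large enough in Lemma 4.2. Put $r=3kT^2$, $\ell=3k+1+r$ and $m=d\lceil N^{1/d}\rceil$.

Represent the variables by distinct points $p_i\in\{0,1\}^m\subseteq\mathbb F^m$ of Hamming weight $d$. Every assignment is then $i\mapsto P(p_i)$ for a polynomial $P$ of degree at most $d$: take one monomial for each true variable.

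- *Queries:* a query is a uniformly random triple $w=(c,z_0,z)$, where $c$ is a sequence of $k$ clauses, $z_0\in\mathbb F^m$ and $z\in\mathbb F^{m\times r}$. Let $p(c)$ be the matrix whose $3k$ columns are the points of the variables occurring in $c$. The query defines the linear map $\Phi_w=(p(c)\mid z_0\mid z):\mathbb F^\ell\to\mathbb F^m$.
- *Answers:* let $\mathcal G$ be the space of polynomials of degree at most $d$ on $\mathbb F^\ell$. Its dimension over $\mathbb F_2$ is $(\log N)^{O(1)}$. Read field elements as truth values through a fixed $\mathbb F_2$-linear map sending $1$ to $1$. An answer $g\in\mathcal G$ is *valid* for $w$ if its values at the first $3k$ unit vectors satisfy the $k$ clauses. Equivalently, $g$ is a common zero of $k$ *clause functions* $\mathcal G\to\mathbb F_2$, each of degree at most 3 over $\mathbb F_2$.
- *Points:* draw $\xi\in\mathbb F^\ell$ uniformly among the vectors whose $z_0$-coordinate is nonzero, and let $x=\Phi_w\xi$.

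The point $x$ is uniform and independent of $(c,z,\xi)$. To sample $(w,\xi)$ given $x$, one may therefore draw $(c,z,\xi)$ and solve for $z_0$. By the Schwartz–Zippel lemma,
$$\Pr_\xi[g(\xi)=g'(\xi)]\le d/(|\mathbb F|-1)\qquad\text{for distinct }g,g'\in\mathcal G.\tag{1}$$

We use the line–point test [20, Theorem 1.5] in the following form. There is an absolute constant $\tau>0$ such that, whenever $\delta>(d/|\mathbb F|)^\tau$, the following holds. If $f:\mathbb F^m\to\mathbb F$ has average agreement at least $2\delta$ with the best univariate polynomial of degree at most $d$ on a random line, then $f$ agrees with some polynomial of degree at most $d$ on a fraction at least $\delta$ of $\mathbb F^m$.

**Lemma 4.2.** *(a) For any function $\phi(w)\in[0,1]$, the variance of $\mathbb E[\phi(w)\mid x]$ is at most $1/|\mathbb F|$.*

*(b) If the formula is far from satisfiable, then $\Pr[g_w(\xi)=f(x)]\le\zeta$ for all valid answers $(g_w)$ and all $f:\mathbb F^m\to\mathbb F$.*

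*Proof.* (a) Let $u(x)=\mathbb E[\phi\mid x]-\mathbb E\phi$, and draw two points $x,x'$ from the same query using independent $\xi,\xi'$. Given $\xi,\xi'$, both points are uniform. They are independent unless the last $r+1$ coordinates of $\xi$ and $\xi'$ are proportional, which has probability $|\mathbb F|^{-r}$. By Cauchy–Schwarz,
$$\|u\|_2^4=\big(\mathbb E[\phi(w)u(x)]\big)^2\le\mathbb E[u(x)u(x')]\le\|u\|_2^2/|\mathbb F|.$$

(b) Put $\delta=\zeta/4$. List the polynomials of degree at most $d$ that agree with $f$ on a fraction at least $\delta/2$. Two of them agree with each other on a fraction at most $d/|\mathbb F|$. By inclusion–exclusion, the list has at most $4/\delta$ members once $|\mathbb F|>8d/\delta^2$.

Define $f'(x)=x_1^{d+1}$ at points where $f$ agrees with a listed polynomial, and $f'=f$ elsewhere. Every polynomial of degree at most $d$ agrees with $f'$ on a fraction at most $\delta/2+(d+1)/|\mathbb F|<\delta$. Thus $f'$ has line agreement below $2\delta$. When only the last coordinate of $\xi$ varies, $x$ runs along a line with uniform base point and direction, and $g_w(\xi)$ is a univariate polynomial of degree at most $d$. Allowing for a zero direction, we get $\Pr[g_w(\xi)=f'(x)]\le2\delta+1/|\mathbb F|$.

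It remains to bound the probability that $g_w(\xi)=P(x)$ for a listed $P$. If $g_w=P\circ\Phi_w$, the assignment read from $P$ satisfies all $k$ clauses, which has probability at most $(1-\omega)^k$. Otherwise (1) applies. The total is at most
$$2\delta+\frac1{|\mathbb F|}+\frac4\delta\Big((1-\omega)^k+\frac d{|\mathbb F|-1}\Big).$$
Since $1/\delta=N^{O(1)}$, suitable $k=O(\log N)$ and $|\mathbb F|=N^{O(1)}$ meet all the requirements and make this at most $\zeta$. □

### 4.2. Correlated queries

Draw $x$, clause sequences $c_1,\dots,c_T$ and $y\in\mathbb F^{m\times(r+1)}$ uniformly and independently. Let $p=(p(c_1)\mid\dots\mid p(c_T))$. Independently for each $j\le T$, draw $\xi_j$, a uniform matrix $M_j\in\mathbb F^{(r+1)\times r}$ of rank $r$, and a uniform $M'_j\in\mathbb F^{3kT\times r}$. Let $w_j$ be the query with clauses $c_j$, with
$$z=yM_j+pM'_j,$$
and with $z_0$ determined by $\Phi_{w_j}\xi_j=x$.

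**Lemma 4.3.** *For every $x$, every $J\subseteq\{1,\dots,T\}$ and every function $\phi(w,\xi)\in[0,1]$,*
$$\mathbb E\Big[\prod_{j\in J}\phi(w_j,\xi_j)\,\Big|\,x\Big]\le\big(\mathbb E[\phi(w,\xi)\mid x]\big)^{|J|}+T|\mathbb F|^{-1/2}.$$

*Proof.* Fix $x$ and all the $c_j$. Let $\phi_j(z)$ be the average over $\xi_j$ of the $j$-th factor. Given $y$, the factors are independent, with means $a_j(y)=\mathbb E_{M,M'}\phi_j(yM+pM')$.

Expand $\phi_j$ in additive characters, indexed by $\Xi\in\mathbb F^{m\times r}$. As a function of $y$, the character $\Xi$ becomes the character $\Xi M^{\mathsf T}$, up to a phase. With $\tilde M$ an independent copy of $M$, we get
$$\mathbb E_y\big(a_j(y)-\mathbb E_z\phi_j\big)^2\le\sum_{\Xi,\Xi'\ne0}|\hat\phi_j(\Xi)|\,|\hat\phi_j(\Xi')|\,\Pr[\Xi M^{\mathsf T}=\Xi'\tilde M^{\mathsf T}].$$
The matrix $\Xi M^{\mathsf T}$ is uniform among the matrices with $r+1$ columns that have the same column space as $\Xi$. A space of dimension $i$ is the column space of $n_i(r)=\prod_{l=0}^{i-1}(|\mathbb F|^r-|\mathbb F|^l)$ matrices with $r$ columns, and $n_i(r)/n_i(r+1)\le1/|\mathbb F|$ for $i\ge1$. Cauchy–Schwarz within each column space, followed by Parseval, bounds the sum by $1/|\mathbb F|$.

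Replace each $a_j(y)$ by $\mathbb E_z\phi_j$, at a cost of at most $|\mathbb F|^{-1/2}$ each. Then average over the independent $c_j$. □

Let $W$ be the space of functions $\mathcal G\to\mathbb F_2$ of degree at most $\Delta$ over $\mathbb F_2$. Let $\mathbb K$ be the field with $Q$ elements. Through a basis of $\mathbb K$, we view the elements of $W^q$ as $\mathbb K$-valued functions.

**Lemma 4.4.** *After the draws above, one can sample $G_j\in W^q$ and $\mathbb F_2$-affine maps $\Lambda_j:\mathcal G\to\mathbb K$, for $j\le T$, such that:*

*(a) conditionally on the earlier draws, any $s$ of the pairs $(G_j,\Lambda_j)$ are independent and uniform;*

*(b) for every polynomial $P$ of degree at most $d$ on $\mathbb F^m$, with probability at least $Q^{-4s}/2$, both $G_j$ and $\Lambda_j$ vanish at $P\circ\Phi_{w_j}$ for all $j\le T$.*

*Proof.* Let $\Psi=(p\mid y\mid x)$, a linear map on $\mathbb U=\mathbb F^{3kT}\times\mathbb F^{r+1}\times\mathbb F$. By construction, $\Phi_{w_j}=\Psi\iota_j$ for an injective linear map $\iota_j:\mathbb F^\ell\to\mathbb U$. Its image $E_j$ is spanned by the unit vectors belonging to $c_j$, the last unit vector, and the $r$ columns of the stacked matrix $(M'_j;M_j;0)$. Its codimension is $3k(T-1)+1\le3kT$.

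The space $X=\bigcap_{i<j}E_i$ contains the last unit vector and has codimension at most $r$. Hence $r$ uniform vectors with last coordinate zero span $\mathbb U/X$, except with probability at most $2/|\mathbb F|$. Conditioning on the rank of $M_j$ at most doubles this bound. So with probability at least $1-4T/|\mathbb F|\ge1/2$, we have $E_j+\bigcap_{i<j}E_i=\mathbb U$ for all $j$. If this event fails, draw all the $G_j,\Lambda_j$ independently and uniformly.

If it holds, the annihilators of the $E_j$ form a direct sum. There is then a coordinate system on $\mathbb U$ containing $T$ disjoint groups of coordinates, such that $E_j$ is defined by the vanishing of group $j$. Write polynomials of degree at most $d$ on $\mathbb U$ in these coordinates, and write their coefficients in bits, using an $\mathbb F_2$-basis of $\mathbb F$.

Call a bit *available to $j$* if its monomial avoids group $j$. Through composition with $\iota_j$, the bits available to $j$ form an $\mathbb F_2$-linear coordinate system on $\mathcal G$. Each bit is unavailable to at most $d$ indices. Hence a product $\mu$ of at most $\Delta$ distinct bits has an unavailable factor for at most $d\Delta\le s$ indices. The products available to $j$, including the empty one, form a basis of $W$.

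Fix distinct $t_1,\dots,t_T\in\mathbb K$. Independently for each $\mu$, draw a uniform polynomial $\Theta_\mu\in\mathbb K[t]$ of degree less than $2s$ that vanishes at $t_j$ whenever $\mu$ is unavailable to $j$. Set
$$G_j=\sum_\mu\Theta_\mu(t_j)\,\mu .$$
Construct the $\Lambda_j$ independently in the same way, using products of at most one bit. Prescribing the values of $\Theta_\mu$ at $s$ indices, together with its forced zeros, imposes at most $2s$ interpolation conditions. This proves (a).

Finally, $G_j(P\circ\Phi_{w_j})$ is the value at $t_j$ of the polynomial $\sum_\mu\mu(P\circ\Psi)\Theta_\mu$. This polynomial does not depend on $j$, and it is uniform in a space with at most $Q^{2s}$ elements. It is therefore zero with probability at least $Q^{-2s}$. The same holds for the $\Lambda_j$, which proves (b). □

### 4.3. The hypergraph

Let $W_0$ be the space of functions $\mathbb F\to\mathbb F_2$ of degree at most $\Delta$ over $\mathbb F_2$. For $H\in W_0^q$, define $H^\xi\in W^q$ by $H^\xi(g)=H(g(\xi))$. Let $I(w,\Lambda)\subseteq W$ be spanned by two kinds of products:

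- one of the $q$ components of $\Lambda$, times a function of degree at most $\Delta-1$;
- a clause function of $w$, times a function of degree at most $\Delta-3$.

The hypergraph is defined as follows.

- *Vertices:* $\Omega$ consists of all pairs $(w,G)$, where $w$ is a query and $G\in W^q$.
- *Hyperedges:* perform the draws of Section 4.2. Then draw independent uniform $H_1,\dots,H_s\in W_0^q$ and $Z_{ji}\in I(w_j,\Lambda_j)^q$. Output
$$e=\big\{(w_j,\;G_j+H_i^{\xi_j}+Z_{ji}) : j\le T,\ i\le s\big\}.$$

Since $\dim W=(\log N)^{O(1)}$, the size and sampling bounds of Proposition 4.1 hold.

*Proof of Proposition 4.1(a).* Let $P$ encode a satisfying assignment, and let $S=\{(w,G):G(P\circ\Phi_w)=0\}$. This set has density $1/Q$. Suppose that the event of Lemma 4.4(b) holds and that $H_i(P(x))=0$ for all $i$. Each $P\circ\Phi_{w_j}$ is valid and is a zero of $\Lambda_j$, so every $Z_{ji}$ vanishes there. Hence $e\subseteq S$. This has probability at least $Q^{-5s}/2\ge Q^{-6s}$. □

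### 4.4. Formulas far from satisfiable

For a linear functional $\chi:W\to\mathbb F_2$, let $\mathcal Z$ be the space of affine functions $\lambda$ such that $\chi(\lambda u)=0$ for all $u$ of degree at most $\Delta-1$. The *rank* of $\chi$ is the codimension of $\mathcal Z$ among the affine functions. Call $\chi$ *simple for $w$* if its rank is at most $h$ and it vanishes on all products of the second kind in Section 4.3.

**Lemma 4.5.** *A nonzero functional that is simple for $w$ has the form $\chi(G)=\sum_{g\in Y}G(g)$, where $Y$ is a nonempty set of at most $2^h$ valid answers.*

*Proof.* Suppose that $1\in\mathcal Z$. In suitable affine coordinates, $\mathcal Z$ is spanned by $1$ and all but at most $h$ coordinates. Then $\chi$ vanishes on each monomial containing a coordinate of $\mathcal Z$. It also vanishes on the other monomials, since they have degree at most $h\le\Delta-1$. This contradicts $\chi\ne0$.

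Thus $1\notin\mathcal Z$, and in suitable affine coordinates $\mathcal Z$ is spanned by all but at most $h-1$ coordinates. It follows that $\chi(G)$ depends only on the restriction of $G$ to an affine subspace of dimension at most $h-1$. So $\chi$ is a sum of evaluations over a subset $Y$ of that subspace.

For $g\in Y$, the indicator of $g$ within the subspace has degree at most $h-1=\Delta-3$. Applying $\chi$ to its product with a clause function shows that the clause function vanishes at $g$. □

*Proof of Proposition 4.1(b).* Call $w$ *heavy* if $\{G:(w,G)\in U\}$ has density above $Q^{-1/4}$, and *light* otherwise. Among the $T$ queries, either $5Ls$ are heavy or $s$ are light.

**Heavy queries.** A query is heavy with probability at most $Q^{-1/4}$. By Lemma 4.2(a), its probability of being heavy given $x$ is at most $2Q^{-1/4}\le Q^{-1/5}$, except for a fraction at most $Q^{1/2}/|\mathbb F|$ of the points. By Lemma 4.3, any specified $5Ls$ queries are all heavy with probability $O(Q^{-Ls})$.

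**Decoding light queries.** Let $f_w$ be the indicator of $\{G:(w,G)\in U\}$ if $w$ is light, and zero otherwise. The characters of $W^q$ are indexed by $q$-tuples $\chi$ of functionals. Call such a tuple simple if all its components are simple. Let $\pi_\xi\chi$ index the character of $W_0^q$ obtained by composing with $H\mapsto H^\xi$. Put
$$\nu_x(\psi)=\mathbb E\Big[\sum_{\chi\ne0\text{ simple},\ \pi_\xi\chi=\psi}\hat f_w(\chi)^2\ \Big|\ x\Big].$$
We claim that
$$\mathbb E_x\max_\psi\nu_x(\psi)\le2^h\zeta+4^hd/(|\mathbb F|-1).\tag{2}$$

First, distinct subsets of $\mathbb F$ of size at most $2^h$ have distinct sums of evaluations on $W_0$. Indeed, their symmetric difference has at most $2^{h+1}$ points. Repeatedly fixing a nonconstant bit to its less frequent value isolates one of these points by a product of at most $h+1\le\Delta$ literals.

Now let $\psi_x$ maximize $\nu_x$, and play the game as follows.

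- Given $w$, choose $\chi$ with probability $\hat f_w(\chi)^2$. These probabilities sum to at most 1. If $\chi$ is nonzero and simple, take the set $Y$ of its first nonzero component and answer a uniform element of $Y$.
- Given $x$, consider the first nonzero component of $\psi_x$. If it is a sum of at most $2^h$ evaluations, answer a uniform element of the corresponding set.

In all other cases the players answer arbitrarily, with a valid answer for $w$. Suppose that $\chi$ is nonzero and simple, that $\pi_\xi\chi=\psi_x$, and that evaluation at $\xi$ is injective on $Y$. Then the second player's set is $\{g(\xi):g\in Y\}$, so the answers agree with probability at least $2^{-h}$. Injectivity fails with probability at most $4^hd/(|\mathbb F|-1)$, by (1). Lemma 4.2(b) now gives (2).

Call $x$ *good* if $\max_\psi\nu_x(\psi)\le Q^{-h}$. By (2), all but a fraction $O(Q^{-Ls})$ of the points are good.

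**Passing to independent queries.** Let $F_{w,\Lambda}(G)$ be the average of $f_w(G+Z)$ over $Z\in I(w,\Lambda)^q$. Fix a set $J$ of $s$ indices. By Lemma 4.4(a), the probability that these queries are all light and that all their vertices lie in $U$ equals
$$\mathbb E\prod_{j\in J}\Big(\mathbb E_{G,\Lambda}\prod_{i\le s}F_{w_j,\Lambda}(G+H_i^{\xi_j})\Big).\tag{3}$$
Apply Lemma 4.3 for each fixed $x,H_1,\dots,H_s$. At an additive cost $T|\mathbb F|^{-1/2}=O(Q^{-Ls})$, we may take the tuples $(w_j,\xi_j,G_j,\Lambda_j)$ to be independent given $x$, with $(w_j,\xi_j)$ drawn as in Section 4.1 and $G_j,\Lambda_j$ uniform. Number them $1,\dots,s$, and put
$$a_j(H)=\prod_{i\le j}F_{w_i,\Lambda_i}(G_i+H^{\xi_i}),\qquad \bar a_j=\mathbb E_H\,a_j(H),\qquad a_0=1.$$
Expression (3) then becomes $\mathbb E[\bar a_s^{\,s}]$.

**One step.** Fix a good $x$ and the first $j-1$ tuples. Dropping the index of the $j$-th tuple, we have
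$$\bar a_j=\sum_\chi\hat F_{w,\Lambda}(\chi)\,(-1)^{\chi(G)}\,\hat a_{j-1}(\pi_\xi\chi).$$
The term $\chi=0$ is at most $Q^{-1/4}\bar a_{j-1}$. The sum of the other terms has second moment
$$\mathbb E\sum_{\chi\ne0}\hat F_{w,\Lambda}(\chi)^2\,\hat a_{j-1}(\pi_\xi\chi)^2.$$
Here $\hat F_{w,\Lambda}(\chi)$ equals $\hat f_w(\chi)$ if all components of $\chi$ vanish on $I(w,\Lambda)$, and is zero otherwise.

Simple characters contribute at most $\sum_\psi\nu_x(\psi)\hat a_{j-1}(\psi)^2\le Q^{-h}\bar a_{j-1}$. Any other character has a component that either fails the clause condition or has rank above $h$. Since $\Lambda$ consists of $q$ independent uniform affine functions, that component vanishes on $I(w,\Lambda)$ with probability at most $Q^{-h}$. As $|\hat a_{j-1}|\le\bar a_{j-1}$, these characters contribute at most $Q^{-h}\bar a_{j-1}^2$.

Say that step $j$ *fails* if $\bar a_{j-1}>Q^{-L}$ and $\bar a_j>Q^{-1/5}\bar a_{j-1}$. Since $Q^{-1/5}\ge2Q^{-1/4}$, Chebyshev's inequality bounds the conditional probability of failure by $2Q^{-h+L+1/2}\le Q^{-L}$.

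**All steps.** The sequence $\bar a_j$ is nonincreasing. If $\bar a_s>Q^{-L}$, then fewer than $5L$ steps avoid failure, so at least $s/2$ steps fail. For good $x$ we obtain
$$\mathbb E[\bar a_s^{\,s}\mid x]\le Q^{-Ls}+2^sQ^{-Ls/2}.$$
There are only constantly many sets of indices. Summing over them, and adding the errors above, gives $\Pr[e\subseteq U]=O(Q^{-Ls/2})\le Q^{-Ls/3}$. □

## 5. From hypergraphs to learning sets

We now prove Theorem 3.2. We may assume $\varepsilon\le1/2$.

### 5.1. Construction

Set $\beta=\varepsilon/(4C+6)$, $\kappa=2C$ and $L=\lceil18/\beta\rceil$. Choose $d\ge20C$ so large that $N^{2/d}=O(N_0^\gamma)$, and apply Proposition 4.1. Define
$$n=|\Omega|^{\lceil6\kappa/\beta\rceil},\qquad K=\lceil\log n\rceil,\qquad V=K|\Omega|,$$
$$R=(2V)^{2\kappa},\qquad\theta=n^{-1+4\beta},\qquad\delta=n^{-C-4\kappa-3}.$$
For large $N$, we have $\log n\le N^{2/d}$, $R\le n^\beta$ and $R\theta\le n^{-1+5\beta}\le n^{-1/2}$.

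Let $\sigma=Q^{-Ls/3}$, and let $t$ be the least integer with $\sigma^t\le1/n$. Since $\sigma\ge1/n$ and $Q^{-6s}\ge\sigma^\beta$, we have $Q^{-6st}\ge n^{-2\beta}$.

- *Criteria:* split $n$ criteria into $K$ nearly equal groups, and give each group its own copy of $\Omega$. Independently for each criterion, draw a *label*, which is the union of $t$ independent hyperedges in the copy of its group.
- *Preferred alternatives:* the list $\mathcal A$ consists of $n^{2\kappa+1}$ independent sets. Each set includes each criterion independently with probability $\theta$.
- *Rejected alternatives:* the list $\mathcal B$ consists of $n/\delta$ independent sets, each drawn as follows. Draw $2\kappa$ batches, each containing $\lceil Q^{3/4}\rceil$ independent uniform vertices from every copy. Take all criteria whose label contains a drawn vertex.
- *Preference statements:* $A\succ B$ for all $A\in\mathcal A$ and $B\in\mathcal B$.

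The running time is $n^{O(1)}=2^{O(N_0^\gamma)}$.

### 5.2. Satisfiable formulas

Let $S_j$ be the set of criteria in group $j$ whose labels lie inside the copy of the set $S$ of Proposition 4.1(a). By Chernoff bounds, all the $S_j$ have size at least $n^{1-3\beta}$ with probability $1-o(1)$. A random $A$ then misses a given $S_j$ with probability at most $\exp(-n^\beta)$. So, with probability $1-o(1)$, every $A\in\mathcal A$ meets every $S_j$.

A random $B$ meets $S_j$ only if a vertex drawn in copy $j$ lies in $S$. These $K$ events are independent, and each has probability at most $2\kappa\lceil Q^{3/4}\rceil/Q\le N^{-1/5}$. As $|\mathcal B|N^{-K/5}=o(1)$, with probability $1-o(1)$ every $B\in\mathcal B$ misses some $S_j$. By Markov's inequality, except with probability at most $KN^{-1/10}=o(1)$, each $S_j$ is met by a fraction at most $N^{-1/10}\le(\log n)^{-C}$ of $\mathcal B$.

Let model $j$ give weight $2n$ to the criteria in $S_j$ and weight $1$ to the others. It explains $A\succ B$ whenever $A$ meets $S_j$ and $B$ does not. The instance is therefore positive.

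### 5.3. Two properties of the other instances

From now on, the formula is far from satisfiable.

**Lemma 5.1.** *With probability $1-o(1)$, the following properties hold.*

*(P1) Every set $X$ of at most $2\kappa$ criteria is contained in a fraction at most $2\theta^{|X|}$ of $\mathcal A$. Every $A\in\mathcal A$ has size at most $2n^{4\beta}$.*

*(P2) For any $R$ pairwise disjoint nonempty sets of at most $2\kappa$ criteria, all but a fraction at most $\delta$ of $\mathcal B$ contain one of these sets.*

*Proof.* Property (P1) follows from Chernoff bounds, since the expected counts are at least $n$ and the expected sizes are $n^{4\beta}$.

Fix a set of density at most $Q^{-1/2}$ in one copy of $\Omega$. It contains each label with probability at most $1/n$, so it contains the labels of $|\Omega|$ criteria with probability at most $1/|\Omega|!$. There are at most $K2^{|\Omega|}$ such sets. We may thus assume that each contains the labels of fewer than $|\Omega|$ criteria.

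Fix $R$ sets as in (P2), and list each as a sequence of $2\kappa$ criteria, repeating elements if necessary. A set *survives* stage $i$ if it survived the previous stages and batch $i$ meets the label of its $i$-th criterion. A set that survives all stages is contained in $B$.

Suppose that $u\ge2V$ sets reach stage $i$. Their $i$-th criteria are distinct. Call a vertex *popular* if it lies in at least $u/(2V)$ of the corresponding labels. Fewer than $u/2$ of these labels contain an unpopular vertex. Hence more than $V=K|\Omega|$ consist only of popular vertices, and at least $|\Omega|$ of those belong to one copy. In that copy, the popular vertices must have density above $Q^{-1/2}$.

Batch $i$ therefore contains a popular vertex, except with probability at most $\exp(-Q^{1/4})$. When it does, at least $u/(2V)$ sets survive. Since $R=(2V)^{2\kappa}$, a random $B$ contains one of the sets except with probability at most $\eta=2\kappa\exp(-Q^{1/4})$.

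As $\log n\le N^{1/20}$, the number $\eta$ is smaller than any fixed inverse power of $n$. The probability that $n=\delta|\mathcal B|$ members of $\mathcal B$ fail is thus at most $(|\mathcal B|\eta)^n\le4^{-n}$. A union bound over at most $n^{2\kappa R}\le2^n$ families proves (P2). □

We now show that (P1) and (P2) make the instance negative. This part is deterministic, so it applies to all models at once.

### 5.4. Value networks

**Lemma 5.2.** *For every value network $v$ of size at most $n^C$, there is a number $\tau$ such that*
$$\Pr_{A\in\mathcal A}[v(A)>\tau]=O(R\theta),\qquad\Pr_{B\in\mathcal B}[v(B)<\tau]\le n^{-3}.$$
*The implicit constant depends only on $C$.*

*Proof.* Let $\mathcal X$ be the family of sets of at most $2\kappa$ criteria, so that $|\mathcal X|\le n^{2\kappa}$. We process the nodes in order, discarding a few members of $\mathcal A$ and $\mathcal B$ as we go. For each node $g$, we construct $c_g:\mathcal X\to\mathbb R$ such that all remaining $A$ and $B$ satisfy
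$$g(B\cup X)\ge c_g(X)\quad\text{for all }X\in\mathcal X,\tag{4}$$
$$g(A)\le\max\{c_g(X):X\subseteq A,\ |X|\le\kappa\}.\tag{5}$$

*Initialization.* For an input or a constant, put $c_g(X)=g(X)$. For $g=\varphi(f,f')$, put
$$c_g(X)=\max_{Y,Y'\subseteq X}\varphi\big(c_f(Y),c_{f'}(Y')\big).$$
By monotonicity, (4) holds, and (5) holds with $2\kappa$ in place of $\kappa$.

*Closure.* Suppose that $X_1,\dots,X_R\in\mathcal X$ properly contain a set $Y$, that the sets $X_i\setminus Y$ are pairwise disjoint, and that $c_g(Y)<\min_ic_g(X_i)$. Raise $c_g(Y)$ to this minimum, and discard every $B$ that contains none of the $X_i\setminus Y$. This preserves (4), and by (P2) it discards a fraction at most $\delta$ of $\mathcal B$.

Repeat this step as long as possible. Values only increase, and they stay among the initial values of $c_g$. There are thus at most $|\mathcal X|^2$ steps.

*Truncation.* Call $X$ *critical* if $c_g(X)>c_g(Y)$ for every proper subset $Y$ of $X$. After closure, no $R$ critical sets of size $j\ge1$ form a sunflower, that is, a family whose pairwise intersections are all equal. The sunflower lemma [14] states that any family of more than $j!(R-1)^j$ sets of size $j$ contains such a sunflower. So there are at most $j!R^j$ critical sets of size $j$, and (P1) gives
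$$\Pr_{A\in\mathcal A}[A\text{ contains a critical set of size }j]\le2\,j!\,(R\theta)^j.\tag{6}$$
Discard every $A$ containing a critical set of size above $\kappa$. For a remaining $A$, an inclusion-minimal maximizer of $c_g$ among its subsets in $\mathcal X$ is critical. This restores (5).

In total, we discard a fraction at most $n^{C+4\kappa}\delta=n^{-3}$ of $\mathcal B$, and a fraction $O(n^C(R\theta)^{\kappa+1})=O(R\theta)$ of $\mathcal A$. Take $\tau=c_v(\emptyset)$. By (4), every remaining $B$ has $v(B)\ge\tau$. By (5), a remaining $A$ with $v(A)>\tau$ contains a nonempty set that is critical for the output node. By (6), this accounts for a fraction $O(R\theta)$ of $\mathcal A$. □

### 5.5. Comparison networks

Let $\rho$ be a comparison network of size at most $n^C$. For fixed $B$, the map $A\mapsto\rho(A,B)$ is a value network. So is $A\mapsto-\rho(B,A)$: negate every node, and replace each gate $\varphi(a,b)$ by $-\varphi(-a,-b)$.

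Lemma 5.2 therefore gives numbers $\tau_1(B)$ and $\tau_2(B)$ with two properties. First, for each $B$, all but a fraction $O(R\theta)$ of $\mathcal A$ satisfy
$$\rho(A,B)\le\tau_1(B)\qquad\text{and}\qquad\tau_2(B)\le\rho(B,A).\tag{7}$$
Second, for independent uniform $B,B'\in\mathcal B$,
$$\Pr\big[\tau_1(B)\le\rho(B',B)\le\tau_2(B')\big]\ge1-2n^{-3}.$$

Let $\alpha$ be the fraction of $\mathcal B$ with $\tau_1(B)>\tau_2(B)$. If both $B$ and $B'$ have this property, then $\tau_1(B)>\tau_2(B')$ or $\tau_1(B')>\tau_2(B)$. Hence $\alpha^2\le4n^{-3}$. For every other $B$, (7) implies $\rho(A,B)\le\rho(B,A)$. So $\rho$ explains a fraction at most
$$O(R\theta)+2n^{-3/2}\le n^{-1+\varepsilon}.$$

### 5.6. Capacities

A capacity may have negative coefficients, so it needs a separate argument. Let $v$ be a $C$-additive capacity, and let $J=\lceil2C^2(6n^{4\beta})^C\rceil$. Note that $JR\le n$. Let $\lambda\ge0$ be the largest number for which there are $JR$ pairwise disjoint nonempty sets of size at most $C$ and value at least $\lambda$.

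Take a maximal disjoint family of sets of size at most $C$ and value above $\lambda$. It has fewer than $JR$ members. Its union $Z$ thus has size at most $CJR$, and it meets every such set. By (P1), a fraction at most $2CJR\theta$ of $\mathcal A$ meets $Z$.

If $A$ misses $Z$, all its subsets of size at most $C$ have values in $[0,\lambda]$. By Möbius inversion, their coefficients in $v$ have absolute value at most $2^C\lambda$. Hence
$$v(A)\le(|A|+1)^C2^C\lambda\le J\lambda/(2C^2).$$

Now split the $JR$ sets defining $\lambda$ into $J$ families of $R$ sets. By (P2), all but a fraction at most $J\delta$ of $\mathcal B$ contain $J$ of them, say $X_1,\dots,X_J$. For such a $B$, keep each $X_i$ independently with probability $u$, and let $p(u)$ be the expected value of $v$ on the union of the kept sets.

The polynomial $p$ has degree at most $C$, takes values in $[0,v(B)]$ on $[0,1]$, and satisfies $p'(0)=\sum_iv(X_i)\ge J\lambda$. Markov's inequality for polynomials gives $|p'(0)|\le2C^2\max_{[0,1]}|p|$. Therefore $v(B)\ge J\lambda/(2C^2)$.

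It follows that $v$ explains a fraction at most
$$2CJR\theta+J\delta=O\big(n^{-1+(4C+5)\beta}\big)\le n^{-1+\varepsilon}.$$
The instance is negative, which completes the proof of Theorem 3.2. □

## 6. Conclusion

Under (H), the best worst-case score that a polynomial-time PLS algorithm can guarantee with $K\le n$ segments lies between $K/n$ and $Kn^{-1+\varepsilon}$, for every $\varepsilon>0$. This remains true when one additive decision-maker explains almost all the data, and when the algorithm may use any of the classes $\mathcal M_C$. A substantially better guarantee for these models must therefore rely on further assumptions, for instance on the number of criteria or on how the compared alternatives are drawn. Our instances have many criteria and adversarially chosen comparisons, so they do not conflict with the experiments of [5].

Three questions are left open. The first is whether (H) can be weakened to $\mathrm P\ne\mathrm{NP}$. The second is whether the same gap holds when a constant number of decision-makers, instead of $\lceil\log n\rceil$, explain every statement. The third concerns models outside $\mathcal M_C$ that respect dominance but use nonmonotone operations internally.

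## References

[1] Amaldi, E., Kann, V.: The complexity and approximability of finding maximum feasible subsystems of linear relations. Theoretical Computer Science **147** (1995)

[2] Amaldi, E., Mattavelli, M.: The MIN PFS problem and piecewise linear model estimation. Discrete Applied Mathematics **118** (2002)

[3] Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM **45** (1998)

[4] Arora, S., Sudan, M.: Improved low-degree testing and its applications. Combinatorica **23** (2003)

[5] Auriau, V., Belahcène, K., Malherbe, E., Mousseau, V.: Learning multiple multicriteria additive models from heterogeneous preferences. In: Algorithmic Decision Theory (2024)

[6] Auriau, V., Belahcène, K., Malherbe, E., Mousseau, V., Pirlot, M.: Identifying two piecewise linear additive value functions from anonymous preference information. arXiv:2602.20638 (2026)

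[7] Beimel, A., Ishai, Y.: Information-theoretic private information retrieval: A unified construction. In: ICALP (2001)

[8] Berman, P., Schnitger, G.: On the complexity of approximating the independent set problem. Information and Computation **96** (1992)

[9] Bhangale, A., Dinur, I., Livni Navon, I.: Cube vs. cube low degree test. In: ITCS (2017)

[10] Cavalar, B., de Rezende, S.F., Gray, M., Santhanam, R.: ETH-hardness of learning monotone circuits and approximating their size. arXiv:2607.12331 (2026)

[11] Cramer, R., Damgård, I., Ishai, Y.: Share conversion, pseudorandom secret-sharing and applications to secure computation. In: TCC (2005)

[12] Dinur, I., Guruswami, V.: PCPs via the low-degree long code and hardness for constrained hypergraph coloring. Israel J. Mathematics **209** (2015)

[13] Dinur, I., Harsha, P.: Composition of low-error 2-query PCPs using decodable PCPs. SIAM J. Computing **42** (2013)

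[14] Erdős, P., Rado, R.: Intersection theorems for systems of sets. J. London Mathematical Society **35** (1960)

[15] Feldman, V., Guruswami, V., Raghavendra, P., Wu, Y.: Agnostic learning of monomials by halfspaces is hard. SIAM J. Computing **41** (2012)

[16] Ghoshal, S., Saket, R.: Hardness of learning DNFs using halfspaces. arXiv:1911.06358 (2019)

[17] Grabisch, M.: $k$-order additive discrete fuzzy measures and their representation. Fuzzy Sets and Systems **92** (1997)

[18] Guruswami, V., Raghavendra, P.: Hardness of learning halfspaces with noise. SIAM J. Computing **39** (2009)

[19] Hair, I.M., Sahai, A.: Deterministic hardness of approximation for SVP in all finite $\ell_p$ norms. arXiv:2604.01451 (2026)

[20] Harsha, P., Kumar, M., Saptharishi, R., Sudan, M.: An improved line-point low-degree test. arXiv:2311.12752 (2023)

[21] Håstad, J.: Clique is hard to approximate within $n^{1-\varepsilon}$. Acta Mathematica **182** (1999)

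[22] Jacquet-Lagrèze, E., Siskos, J.: Assessing a set of additive utility functions for multicriteria decision-making, the UTA method. EJOR **10** (1982)

[23] Khot, S.: Ruling out PTAS for graph min-bisection, dense $k$-subgraph, and bipartite clique. SIAM J. Computing **36** (2006)

[24] Khot, S., Saket, R.: Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors. In: FOCS (2014)

[25] Manurangsi, P.: Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the small set expansion hypothesis. Algorithms **11** (2018)

[26] Pudlák, P.: Lower bounds for resolution and cutting plane proofs and monotone computations. J. Symbolic Logic **62** (1997)

[27] Razborov, A.A.: Lower bounds on the monotone complexity of some Boolean functions. Doklady Akademii Nauk SSSR **281** (1985)

[28] Roy, B.: The outranking approach and the foundations of ELECTRE methods. Theory and Decision **31** (1991)

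[29] Samorodnitsky, A., Trevisan, L.: A PCP characterization of NP with optimal amortized query complexity. In: STOC (2000)

[30] Sill, J.: Monotonic networks. In: Advances in Neural Information Processing Systems 10 (1997)
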